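\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\suml}{\sum_{b:\,e_b=l}}
\newcommand{\sums}{\sum_{b:\,e_b=s}}
\newcommand{\sumij}{\sum_{i,j\in b,\,i\ne j}}

\title{\bf A Short Proof of Conservative Variance Estimation for Stratified Randomized Trials with Varying Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified clustered trials often combine large strata with strata that have a single treated or control cluster. Wang and Hansen (2024) proposed a design-based variance estimator for the H\'ajek effect estimator in such trials, and their main theorem states that it is asymptotically conservative. We give a proof of little more than a page. The estimator is a sum of squares of linear functions of the residuals, so its square root obeys the triangle inequality. One deterministic bound, applied twice, then controls both its sampling error and the effect of estimating the residuals. Neither a uniform law of large numbers nor a fourth-moment calculation is needed. The argument yields a rate for the standard error and repairs a step of the original proof that is valid for pairs but not for triples. It also adapts to trials with a few large strata. Two examples show that the overlap and Lindeberg conditions, which the original theorem inherits from the accompanying central limit theorem, cannot be removed.
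\end{abstract}

\noindent{\it Keywords:} finite population, H\'ajek estimator, linearization, matched pairs, Neyman variance estimator

\section{Introduction}
\label{sec:intro}

Clustered randomized controlled trials are commonly stratified, and their clusters are seldom of equal size. In this setting the H\'ajek estimator \citep{hajek} is a natural estimator of the sample average treatment effect (SATE), since it remains consistent where averages of stratum-level contrasts may not. A standard error is harder to supply. Neyman's variance estimator needs two units in each arm of each stratum, which paired and finely stratified designs do not provide.

\citet{wh}, hereafter WH, address this by combining Neyman's estimator with a second estimator for small strata, both evaluated at estimated residuals. Their Theorem~2 says that, as the number of strata grows, the result is asymptotically equivalent to a deterministic upper bound for the variance of the linearized effect estimator. The bound is attained when treatment effects are constant. Their proof establishes a uniform law of large numbers for triangular arrays of random functions by a covering argument. To apply it, they expand the variances of the stratum estimators in fourth-order sampling moments, and they bound each coefficient of two families of quadratic polynomials to obtain a Lipschitz constant.

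In this paper we prove the theorem without any of these steps. Although the small-stratum estimator is defined as a difference of sums of squares, it is a perfect square, and so the standard error is a seminorm of the residuals. A crude bound on that seminorm, valid for every treatment assignment, is applied once to the true residuals and once to their estimation error. The remaining ingredients are Chebyshev's inequality and the textbook means and variances of simple random sampling.

Our result, Theorem~\ref{thm:main}, has weaker hypotheses than the original and adds a rate. The rate has a specific use. WH rely on a lower bound for the expected variance estimate that can fail when small strata have three or more units, and the rate allows their conclusion to be reached without that bound.

\section{Background, notation, and framework}

\subsection{Related work}

Variance estimators built from squared stratum-level contrasts are well established in paired and finely stratified experiments \citep{imai,ikn,fogarty}, and \citet{pm} combine them with Neyman's estimator in mixed designs. \citet{bai} study a general class of quadratic forms in such contrasts, for strata of equal size under a fourth-moment condition. Apart from WH, the closest work is that of \citet{dcrc} on pair-clustered standard errors. In a paired trial, the estimator studied here is the pair-clustered one with the realized total weight of each arm replaced by its expectation.

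A second strand concerns consistency of variance estimators. For stratified surveys it goes back to \citet{kr} and \citet{bf}. \citet{ld} treat completely randomized experiments and \citet{ly} stratified ones, while \citet{chang} and \citet{klosin} analyze other plug-in variance estimators under general designs. Two devices used below are standard, and we claim neither: the variance of a sum of bounded, nonnegative, independent terms is controlled by its mean, and estimated residuals in a sum of squares can be handled by the triangle inequality. WH themselves note that their small-stratum estimator is a square in one special case, that of constant effects and true residuals (their Section~S3.5), but they do not use this in proving their theorem. Our contribution is to show that these elementary facts suffice for the whole theorem, and to identify and close the gap just mentioned.

\subsection{Notation and assumptions}

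There are $n$ units in $B$ strata. Unit $i$ has a fixed weight $w_i>0$ and fixed potential outcomes $y_{i1},y_{i0}$, and $Z_i\in\{0,1\}$ is its assignment. Independently across strata, a simple random sample of $n_{b1}\ge1$ of the $n_b$ units in stratum $b$ is treated, leaving $n_{b0}\ge1$ controls. Put $\pi_{bz}=n_{bz}/n_b$, $W=\sum_iw_i$ and $\rho_z=\sum_iw_iy_{iz}/W$. The SATE is $\tau=\rho_1-\rho_0$. Limits are taken along a sequence of trials. The letters $c$ and $C$ denote positive constants that do not depend on the trial, the stratum or the assignment, and $C$ may change from one occurrence to the next.

An \emph{array} $x=(x_{iz})$ gives each unit one number per arm. Let $\bar x_{bz}$ and $S_{bz}^2(x)$ be the mean and variance of $\{x_{iz}:i\in b\}$, and let $\bar x_{b|z}$ and $s_{bz}^2(x)$ be those of $\{x_{iz}:i\in b,\,Z_i=z\}$. The variances have divisors $n_b-1$ and $n_{bz}-1$, the latter being defined only if $n_{bz}\ge2$. Write $D_b(x)=\bar x_{b|1}-\bar x_{b|0}$. For a nonrandom array, the classical formulas \citep[Chapter~2]{cochran} are
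\begin{equation}
\label{eq:srs}
\E\,\bar x_{b|z}=\bar x_{bz},\qquad
\var(n_b\bar x_{b|z})=n_b(\pi_{bz}^{-1}-1)S_{bz}^2(x),\qquad
\E\,s_{bz}^2(x)=S_{bz}^2(x).
\end{equation}
We also use Neyman's bound (\citealp{neyman}; \citealp[Chapter~6]{ir}):
\begin{equation}
\label{eq:neyman}
\var D_b(x)\le S_{b1}^2(x)/n_{b1}+S_{b0}^2(x)/n_{b0},
\end{equation}
with equality if $x_{i1}-x_{i0}$ is constant in stratum $b$.

Let $w$, $wy$ and $\gamma$ be the arrays with entries $w_i$, $w_iy_{iz}$ and $\gamma_{iz}=w_i(y_{iz}-\rho_z)$. The H\'ajek effect estimator is $\hat\tau=\hat\rho_1-\hat\rho_0$, where
\[
\hat\rho_z=\frac1{\hat W_z}\sum_b\frac1{\pi_{bz}}\sum_{i\in b,\,Z_i=z}w_iy_{iz},
\qquad \hat W_z=\sum_bn_b\bar w_{b|z}.
\]
Thus
\begin{equation}
\label{eq:ratio}
\hat\rho_z-\rho_z=G_z/\hat W_z,\qquad\text{where } G_z=\sum_bn_b\bar\gamma_{b|z},
\end{equation}
and the linearization of $\hat\tau$ is $\tilde\tau=\tau+(G_1-G_0)/W$. The estimated residuals are $\hat\gamma_{iz}=w_i(y_{iz}-\hat\rho_z)$.

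\section{The variance estimator as a sum of squares}

Each stratum carries a nonrandom label $e_b\in\{l,s\}$, for large or small, with $e_b=l$ permitted only if $n_{b1},n_{b0}\ge2$. The label selects one of
\begin{align}
\nu_b^{(l)}(x)&=\frac{s_{b1}^2(x)}{n_{b1}}+\frac{s_{b0}^2(x)}{n_{b0}},\notag\\
\nu_b^{(s)}(x)&=\frac1{n_{b1}n_{b0}}\sum_{\substack{i\in b\\Z_i=1}}\sum_{\substack{j\in b\\Z_j=0}}(x_{i1}-x_{j0})^2
-\sum_{z=0,1}\frac1{n_{bz}}\sum_{\substack{i\in b\\Z_i=z}}(x_{iz}-\bar x_{b|z})^2.\label{eq:small}
\end{align}
Set $Q_b(x)=n_b^2\nu_b^{(e_b)}(x)$ and $Q(x)=\sum_bQ_b(x)$. The variance estimator of WH is
\[
\hat v=Q(\hat\gamma)/W^2.
\]
We compare $Q(\hat\gamma)$ with the nonrandom quantities
\[
\mu=\E\,Q(\gamma)\qquad\text{and}\qquad V=\var(G_1-G_0)=W^2\var(\tilde\tau).
\]

\begin{proposition}
\label{prop:square}
\begin{enumerate}[label=(\alph*)]
\item For every array and every assignment, $\nu_b^{(s)}(x)=D_b(x)^2$. Consequently, for each assignment, $x\mapsto Q(x)^{1/2}$ is a seminorm.
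\item We have $\mu\ge V$, with equality if $y_{i1}-y_{i0}$ is the same for all units.
\end{enumerate}
\end{proposition}

Part (b) is due to WH, and we rederive it from part (a). What remains is to show that $Q(\hat\gamma)$ is close to $\mu$.

\section{Conservative variance estimation for the H\'ajek effect estimator}

\subsection{Many strata of arbitrary sizes}

Let $\bar w_b$ be the mean weight in stratum $b$. The natural scale of $Q_b$ is $a_b=n_b\bar w_b^2$. Put
\[
A=\sum_ba_b,\qquad a_*=\max_ba_b,
\]
and let $B\to\infty$.

\begin{condition}
\label{c:overlap}
For all $b$ and $z$, $\pi_{bz}\ge c$.
\end{condition}

\begin{condition}
\label{c:bounded}
For all $b$ and $z$, $|\rho_z|\le C$, $S_{bz}(w)\le C\bar w_b$ and $S_{bz}(wy)\le C\bar w_b$. If $e_b=s$, then also $n_b\le C$ and $|\sum_{i\in b}w_iy_{iz}|\le C\sum_{i\in b}w_i$.
\end{condition}

\begin{condition}
\label{c:share}
$a_*\le CA/B$.
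\end{condition}

These three conditions require overlap, bounded dispersion within strata, and that no stratum have a scale far above the average. They suffice to bound the absolute error of the standard error. For its relative error, two more conditions are used to keep $\mu$ from being too small.

\begin{condition}
\label{c:lower}
$\displaystyle\suml n_b\{S_{b1}^2(\gamma)+S_{b0}^2(\gamma)\}+\sums\ \sumij(\gamma_{i1}-\gamma_{j0})^2\ge cA$.
\end{condition}

\begin{condition}
\label{c:lindeberg}
The smallest eigenvalue $\lambda$ of the covariance matrix of $(G_1,G_0)$ is positive. With $U_b=n_b(\bar\gamma_{b|1}-\bar\gamma_{b1},\ \bar\gamma_{b|0}-\bar\gamma_{b0})$, for every $\varepsilon>0$,
\[
\lambda^{-1}\sum_b\E\big[\|U_b\|^2\,\mathbf 1\{\|U_b\|^2>\varepsilon\lambda\}\big]\to0.
\]
\end{condition}

All five conditions follow from the assumptions of WH, as Section~\ref{sec:conditions} of the Supplementary Material verifies. Their fourth-moment assumptions are not needed.

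\begin{theorem}
\label{thm:main}
Let $\xi_B=\mu/W$, and suppose that Conditions \ref{c:overlap}--\ref{c:share} hold as $B\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every $B$, $\xi_B\ge\var(W^{1/2}\tilde\tau)$, with equality if $y_{i1}-y_{i0}$ is the same for all units.
\item $W\hat v^{1/2}=\mu^{1/2}+O_p(a_*^{1/2})$.
\item If Conditions \ref{c:lower} and \ref{c:lindeberg} also hold, then $a_*/\mu\to0$, and hence $W\hat v/\xi_B\xrightarrow{p}1$. Condition~\ref{c:lindeberg} may be omitted if every stratum with $e_b=s$ is a pair.
\end{enumerate}
\end{theorem}

Parts (a) and (c) give Theorem~2 of WH, with the same sequence $\xi_B$. Their statement prints $W^{-1/2}\tilde\tau$, but $W^{1/2}\tilde\tau$ is the normalization in their proof and the one for which the equality clause holds. Part (b) carries the argument. Each $Q_b(\gamma)$ lies between $0$ and $Ca_*$, so $Q(\gamma)^{1/2}$ fluctuates by $O_p(a_*^{1/2})$ about $\mu^{1/2}$. Replacing $\gamma$ by $\hat\gamma$ moves it by at most $Q(\hat\gamma-\gamma)^{1/2}$, which is $O_p(a_*^{1/2})$ as well.

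\subsection{Necessity of the overlap and Lindeberg conditions}

WH adopt Conditions \ref{c:overlap} and \ref{c:lindeberg} for their central limit theorem. They do not repeat them in the statement of their Theorem~2, although its proof invokes that limit theorem. Both have to be counted among its hypotheses.

\begin{proposition}
\label{prop:examples}
Delete either (a) the Lindeberg condition or (b) the overlap condition from the assumptions of WH listed in Section~\ref{sec:conditions}. Then there is a sequence of trials that satisfies all the remaining assumptions and for which no nonrandom sequence $\xi_B$ gives $W\hat v/\xi_B\xrightarrow{p}1$.
\end{proposition}

\begin{remark}
\label{rmk:gap}
The proof in WH obtains $\mu\ge cA$ by equating $\E\,\nu_b^{(s)}(\gamma)$ with the expectation of the first term of \eqref{eq:small}. This is correct for pairs, where the second term vanishes. With strata of three units, all of their assumptions can hold while $\mu/A\to0$. Theorem~\ref{thm:main} covers such trials because it needs only $a_*/\mu\to0$.
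\end{remark}

\subsection{Complementary regime: large strata}

WH prove a companion result for a fixed number of growing strata, their Theorem~S2. The same treatment of estimated residuals applies there, and the number of strata need not be fixed.

\begin{theorem}
\label{thm:large}
Let $e_b=l$ for all $b$, and let $\min_bn_b\to\infty$ with $B$ arbitrary. Suppose that Conditions \ref{c:overlap} and \ref{c:lower} hold, that $|\rho_z|\le C$, and that for all $b$ and $z$
\begin{equation}
\label{eq:fourth}
\sum_{i\in b}(x_{iz}-\bar x_{bz})^4\le Cn_b\bar w_b^4\qquad\text{for } x=w \text{ and } x=wy.
\end{equation}
Then $W^2\hat v/\mu\xrightarrow{p}1$.
\end{theorem}

By Proposition~\ref{prop:square}(b), the estimator is again asymptotically conservative, and asymptotically exact under constant effects.

\section{Discussion}

Working with the standard error rather than the variance lets pairs, other small strata and large strata be handled together. The bound on the standard error uses only two properties of the stratum estimators: each is a sum of squares of linear functions of the residuals in its own stratum, and each satisfies the deterministic bound of Lemma~\ref{lem:bound}. Any other stratum estimator with these properties satisfies Theorem~\ref{thm:main}(b).

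The argument has limits. It depends on the stratumwise bounds in Condition~\ref{c:bounded}, which WH also impose, and bounds that hold only on average over strata would call for a further step such as truncation. We have not revisited their central limit theorem, score-type test or covariate adjustment.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2026)]{bai}
Bai, Y., Huang, X., Romano, J.~P., Shaikh, A.~M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

\bibitem[Bickel and Freedman(1984)]{bf}
Bickel, P.~J. and Freedman, D.~A. (1984). Asymptotic normality and the bootstrap in stratified sampling. \emph{Annals of Statistics} 12, 470--482.

\bibitem[Chang(2023)]{chang}
Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

\bibitem[Cochran(1977)]{cochran}
Cochran, W.~G. (1977). \emph{Sampling Techniques}, 3rd edn. Wiley.

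\bibitem[de~Chaisemartin and Ramirez-Cuellar(2024)]{dcrc}
de~Chaisemartin, C. and Ramirez-Cuellar, J. (2024). At what level should one cluster standard errors in paired and small-strata experiments? \emph{American Economic Journal: Applied Economics} 16, 193--212.

\bibitem[Fogarty(2018)]{fogarty}
Fogarty, C.~B. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{Journal of the Royal Statistical Society, Series B} 80, 1035--1056.

\bibitem[H\'ajek(1971)]{hajek}
H\'ajek, J. (1971). Comment on a paper by D.~Basu. In V.~P. Godambe and D.~A. Sprott, eds, \emph{Foundations of Statistical Inference}. Holt, Rinehart and Winston.

\bibitem[Imai(2008)]{imai}
Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. \emph{Statistics in Medicine} 27, 4857--4873.

\bibitem[Imai et~al.(2009)]{ikn}
Imai, K., King, G. and Nall, C. (2009). The essential role of pair matching in cluster-randomized experiments, with application to the Mexican universal health insurance evaluation. \emph{Statistical Science} 24, 29--53.

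\bibitem[Imbens and Rubin(2015)]{ir}
Imbens, G.~W. and Rubin, D.~B. (2015). \emph{Causal Inference for Statistics, Social, and Biomedical Sciences}. Cambridge University Press.

\bibitem[Klosin and Roth(2026)]{klosin}
Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

\bibitem[Krewski and Rao(1981)]{kr}
Krewski, D. and Rao, J.~N.~K. (1981). Inference from stratified samples: properties of the linearization, jackknife and balanced repeated replication methods. \emph{Annals of Statistics} 9, 1010--1019.

\bibitem[Li and Ding(2017)]{ld}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association} 112, 1759--1769.

\bibitem[Liu and Yang(2020)]{ly}
Liu, H. and Yang, Y. (2020). Regression-adjusted average treatment effect estimates in stratified randomized experiments. \emph{Biometrika} 107, 935--948.

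\bibitem[Neyman(1923)]{neyman}
Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} 5 (1990), 465--472.

\bibitem[Pashley and Miratrix(2021)]{pm}
Pashley, N.~E. and Miratrix, L.~W. (2021). Insights on variance estimation for blocked and matched pairs designs. \emph{Journal of Educational and Behavioral Statistics} 46, 271--296.

\bibitem[Wang and Hansen(2024)]{wh}
Wang, X. and Hansen, B.~B. (2024). Robust design-based estimation and inference for stratified randomized trials with varying cluster sizes. arXiv:2406.10473. Numbering follows the version with this title.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Regularity conditions of Wang and Hansen}
\label{sec:conditions}

In our notation, the assumptions behind Theorem~2 of WH are as follows. Item (i) appears in or just before the theorem, items (ii)--(iv) make up their Section~S1.2, and item (v) is adopted in their Section~4.1.
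\begin{enumerate}[label=(\roman*)]
\item The means $\rho_z$ converge. Strata with $e_b=s$ have bounded sizes and bounded weighted outcome means.
\item $A^2/\sum_ba_b^2\to\infty$. For $x=w$ and $x=\gamma$, $\suml\sum_{i\in b}(x_{iz}-\bar x_{bz})^4\le C\suml n_b\bar w_b^4$. Also, $\sums\sumij(\gamma_{i1}-\gamma_{j0})^4\le C\sums n_b^2\bar w_b^4$.
\item The two lower bounds
\[
\suml\sum_z(n_b-1)S_{bz}^2(\gamma)\ge c\suml a_b,\qquad
\sums\ \sumij(\gamma_{i1}-\gamma_{j0})^2\ge c\sums n_ba_b.
\]
\item The ratios $Ba_b/A$, $(n_b-1)S_{bz}^2(w)/a_b$ and $(n_b-1)S_{bz}^2(wy)/a_b$ are uniformly bounded.
\item Overlap holds, $\pi_{bz}\in(c,1-c)$, and $W^2/\sum_iw_i^2\to\infty$. The covariance matrix of $W^{-1/2}(G_1,G_0)$ is positive definite, and the vectors $W^{-1/2}U_b$ satisfy the Lindeberg condition relative to its smallest eigenvalue.
\end{enumerate}
Since $n_b-1\ge n_b/2$, items (i) and (iv) give Conditions \ref{c:bounded} and \ref{c:share}. Adding the inequalities in (iii) gives Condition~\ref{c:lower}. Item (v) contains Conditions \ref{c:overlap} and \ref{c:lindeberg}, the factor $W$ cancelling in the latter. Item (ii) is not used.

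\section{Proofs}

\subsection{Proposition \ref{prop:square}}

\begin{proof}
For two lists $u_1,\dots,u_m$ and $v_1,\dots,v_k$, expanding about their means gives
\begin{equation}
\label{eq:pairs}
\frac1{mk}\sum_{i,j}(u_i-v_j)^2=(\bar u-\bar v)^2+\frac1m\sum_i(u_i-\bar u)^2+\frac1k\sum_j(v_j-\bar v)^2.
\end{equation}
Applied to the two arms of stratum $b$, this says that $\nu_b^{(s)}(x)=D_b(x)^2$. Since $\nu_b^{(l)}(x)$ is also a sum of squares of linear functions of $x$, the function $Q(x)^{1/2}$ is the Euclidean norm of a linear image of $x$. This proves (a).

For (b), independence gives $V=\sum_bn_b^2\var D_b(\gamma)$. We have $\E\,\nu_b^{(l)}(\gamma)\ge\var D_b(\gamma)$ by \eqref{eq:srs} and \eqref{eq:neyman}, and $\E\,\nu_b^{(s)}(\gamma)=\E\{D_b(\gamma)^2\}\ge\var D_b(\gamma)$ by (a). Under constant effects $\gamma_{i1}=\gamma_{i0}$ for all $i$, so \eqref{eq:neyman} is an equality and $\E D_b(\gamma)=0$.
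\end{proof}

\subsection{Theorem \ref{thm:main}}

\subsubsection{A deterministic bound}

\begin{lemma}
\label{lem:bound}
Assume Conditions \ref{c:overlap} and \ref{c:bounded}, and fix a stratum $b$ and a number $K\ge0$. Suppose that for $z=0,1$ the array $x$ satisfies $S_{bz}(x)\le K\bar w_b$ and, if $e_b=s$, also $|\bar x_{bz}|\le K\bar w_b$. Then $Q_b(x)\le CK^2a_b$ for every assignment.
\end{lemma}

\begin{proof}
Let $e_b=l$. An arm's sum of squared deviations is smallest about its own mean, so
\[
(n_{bz}-1)s_{bz}^2(x)\le\sum_{i\in b}(x_{iz}-\bar x_{bz})^2\le K^2a_b.
\]
Multiply by $n_b^2/\{n_{bz}(n_{bz}-1)\}\le2/c^2$ and sum over $z$. If instead $e_b=s$, then $n_b\le C$, every entry in the stratum satisfies $|x_{iz}|\le(1+n_b^{1/2})K\bar w_b$, and $Q_b(x)=n_b^2D_b(x)^2$.
\end{proof}

\subsubsection{The proof of Theorem \ref{thm:main}}

\begin{proof}
Part (a) is Proposition~\ref{prop:square}(b) divided by $W$.

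\emph{Part (b).} Let $\Delta=\max_z|\hat\rho_z-\rho_z|$. By Condition~\ref{c:bounded}, the arrays $w$ and $wy$ satisfy the hypotheses of Lemma~\ref{lem:bound} with $K=C$. So does $\gamma$, whose entries are $w_iy_{iz}-\rho_zw_i$. The array $\hat\gamma-\gamma$ has entries $(\rho_z-\hat\rho_z)w_i$ and satisfies them with $K=C\Delta$. Hence, for every assignment,
\begin{equation}
\label{eq:twice}
0\le Q_b(\gamma)\le Ca_*,\qquad Q(\hat\gamma-\gamma)\le C\Delta^2A.
\end{equation}

The $Q_b(\gamma)$ are independent, so the first bound gives $\var Q(\gamma)\le\sum_b\E\{Q_b(\gamma)^2\}\le Ca_*\mu$. By Chebyshev's inequality,
\begin{equation}
\label{eq:sampling}
\big|Q(\gamma)^{1/2}-\mu^{1/2}\big|\le\mu^{-1/2}\,|Q(\gamma)-\mu|=O_p(a_*^{1/2}).
\end{equation}
(If $\mu=0$, the left side is zero.)

To use the second bound, note that $A=\sum_b(n_b\bar w_b)\bar w_b\le Wa_*^{1/2}$, so that $A/W^2\le a_*/A\to0$ by Condition~\ref{c:share}. By \eqref{eq:srs}, both $G_z$ and $\hat W_z-W$ have mean zero and variance at most $CA$. Therefore $\hat W_z/W\xrightarrow{p}1$, and \eqref{eq:ratio} gives $\Delta=O_p(A^{1/2}/W)$. By the triangle inequality and \eqref{eq:twice},
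\begin{equation}
\label{eq:plugin}
\big|Q(\hat\gamma)^{1/2}-Q(\gamma)^{1/2}\big|\le Q(\hat\gamma-\gamma)^{1/2}=O_p(A/W).
\end{equation}
Since $A/W\le a_*^{1/2}$ and $W\hat v^{1/2}=Q(\hat\gamma)^{1/2}$, adding \eqref{eq:sampling} and \eqref{eq:plugin} proves (b).

\emph{Part (c).} As $W\hat v/\xi_B=(W\hat v^{1/2}/\mu^{1/2})^2$, it is enough by (b) to show that $a_*=o(\mu)$. Let $H=\sum_b\sum_zn_bS_{bz}^2(\gamma)$. If $e_b=s$, apply \eqref{eq:pairs} to the lists $(\gamma_{i1})_{i\in b}$ and $(\gamma_{j0})_{j\in b}$:
\[
\sum_{i,j\in b}(\gamma_{i1}-\gamma_{j0})^2=n_b^2\{\E D_b(\gamma)\}^2+n_b(n_b-1)\sum_zS_{bz}^2(\gamma)
\le\E\,Q_b(\gamma)+C\sum_zn_bS_{bz}^2(\gamma).
\]
Condition~\ref{c:lower} thus gives $cA\le\mu+CH$. Next, $\pi_{bz}^{-1}-1\ge c$, so \eqref{eq:srs} and Condition~\ref{c:lindeberg} give
\[
cH\le\sum_b\E\|U_b\|^2\le B\varepsilon\lambda+o(\lambda)\qquad\text{for every }\varepsilon>0.
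\]
Because $0<2\lambda\le\var(G_1-G_0)\le\mu$, it follows that $H=o(B\mu)$. By Condition~\ref{c:share},
\[
a_*\le CA/B\le C(\mu+H)/B=o(\mu).
\]

Finally, suppose that every stratum with $e_b=s$ is a pair. For a pair, $\E\,Q_b(\gamma)=2\sumij(\gamma_{i1}-\gamma_{j0})^2$, while $\E\,Q_b(\gamma)=\sum_zn_bS_{bz}^2(\gamma)/\pi_{bz}$ if $e_b=l$. Condition~\ref{c:lower} alone then gives $\mu\ge cA$, so $a_*\le C\mu/B$ without Condition~\ref{c:lindeberg}.
\end{proof}

\subsection{Proposition \ref{prop:examples} and Remark \ref{rmk:gap}}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) Give every stratum three units of weight one, with one treated and $e_b=s$. The outcomes under treatment are $(1,0,-1)$ in every stratum. The outcomes under control are $(0,0,0)$ in stratum 1 and $(-2,0,2)$ elsewhere. Then $\rho_z=0$, $a_b=3$, all entries are bounded, and $\sumij(\gamma_{i1}-\gamma_{j0})^2$ is $4$ or $12$. If $t_b$ is the outcome of the treated unit in stratum $b$, then $U_1=3t_1(1,0)$ and $U_b=3t_b(1,1)$ for $b\ge2$, so $\lambda>0$ when $B\ge2$. Thus (i)--(v) hold, apart from the Lindeberg condition.

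Here $D_1(\gamma)=t_1$ and $D_b(\gamma)=0$ for $b\ge2$. Hence $\hat\tau=t_1/B$ and $D_b(\hat\gamma)=D_b(\gamma)-t_1/B$. On the event $t_1=0$, which has probability $1/3$ for every $B$, we get $\hat v=0$. No choice of $\xi_B$ can make $W\hat v/\xi_B$ tend to one in probability.

(b) Let every stratum have two treated units and $e_b=l$. Each stratum $b\ge2$ has four units of weight one, whose pairs $(y_{i1},y_{i0})$ are the four points $(\pm1,\pm1)$. Stratum 1 has $2B^4$ units with all outcomes zero, half of weight $B^{-2}$ and half of weight $3B^{-2}$. Then $\rho_z=0$, $a_1=8$, and $a_b=4$ for $b\ge2$. The ratios $w_i/\bar w_b$ and the outcomes are bounded, and $S_{bz}^2(\gamma)=4/3$ for $b\ge2$. Also $U_1=0$, and the other $U_b$ are bounded and i.i.d.\ with covariance $(16/3)I_2$. Thus (i)--(v) hold, apart from overlap.

For $b\ge2$ the terms $Q_b(\hat\gamma)=Q_b(\gamma)$ are i.i.d.\ with mean $64/3$. In stratum 1, $\hat\gamma_{iz}=-\hat\rho_zw_i$ with $|\hat\rho_z|\le1$, so the control arm contributes $O(1)$ to $Q_1(\hat\gamma)$. The treated arm contributes zero if its two weights agree. If they differ, it contributes
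\[
4B^4\hat\rho_1^2=\frac{4B^4G_1^2}{\{4B^2+4(B-1)\}^2}=\{1/4+o(1)\}\,G_1^2.
\]
The event that they differ is independent of $G_1$, and its probability tends to $1/2$. By the law of large numbers and the central limit theorem,
\[
Q(\hat\gamma)/B\xrightarrow{d}64/3+(4/3)\,\eta\,\chi_1^2,
\]
where $\eta$ is Bernoulli$(1/2)$ and independent of $\chi_1^2$. If $W\hat v/\xi_B\xrightarrow{p}1$, Slutsky's theorem would give the nonrandom sequence $W\xi_B/B$ the same nondegenerate limit, which is impossible.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:gap}]
In example (a), make $k$ strata like the first, where $k\to\infty$ and $k/B\to0$. The covariance matrix of $(G_1,G_0)$ becomes
\[
6\begin{pmatrix}B&B-k\\B-k&B-k\end{pmatrix}.
\]
Its smallest eigenvalue is at least its determinant divided by its trace, which is $6k(B-k)/(2B-k)\to\infty$. The $U_b$ are bounded, so the Lindeberg condition now holds along with the other assumptions. Yet $\mu=6k$ and $A=3B$.
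\end{proof}

\subsection{Theorem \ref{thm:large}}

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:fourth} implies Condition~\ref{c:bounded}. As at the end of the proof of Theorem~\ref{thm:main}, $\mu\ge cA$. The derivation of \eqref{eq:plugin} used Condition~\ref{c:share} only to obtain $A/W^2\to0$, and here
\[
A/W^2=\sum_bn_b^{-1}(n_b\bar w_b/W)^2\le1/\min_bn_b\to0.
\]
So $Q(\hat\gamma)^{1/2}-Q(\gamma)^{1/2}=o_p(A^{1/2})$, and it remains to show that $Q(\gamma)-\mu=o_p(A)$.

This is the usual argument for consistency of a sample variance \citep[cf.][]{ld}. Fix $b$ and $z$, and put $u_i=\gamma_{iz}-\bar\gamma_{bz}$ for $i\in b$. Minkowski's inequality and \eqref{eq:fourth} give $\sum_{i\in b}u_i^4\le Cn_b\bar w_b^4$. In the identity
\[
(1-n_{bz}^{-1})\,s_{bz}^2(\gamma)=n_{bz}^{-1}\sum_{i\in b,\,Z_i=z}u_i^2-(\bar\gamma_{b|z}-\bar\gamma_{bz})^2,
\]
the first term on the right has variance at most $C\bar w_b^4/n_b$, and the square that is subtracted has mean at most $C\bar w_b^2/n_b$, both by \eqref{eq:srs}. Hence $\E|s_{bz}^2(\gamma)-\E\,s_{bz}^2(\gamma)|\le C\bar w_b^2n_b^{-1/2}$. Multiplying by $n_b/\pi_{bz}$ and summing over $b$ and $z$ gives $\E|Q(\gamma)-\mu|\le C\sum_ba_bn_b^{-1/2}=o(A)$.
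\end{proof}

\end{document}
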